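# Learning Sparse Doubly-Selective Channels Without Training

Claude

*Autonomous unpublished manuscript*

***Abstract*—Compressed sensing can learn a channel with about $D$ active delay-Doppler coefficients out of $N$ from a known probe. This paper asks what can be learned in polynomial time from one packet of unknown data, which may be Gaussian. The channel is random: its active coefficients are placed independently on a grid, with uniform phases and comparable magnitudes, and $D$ is at least polylogarithmic. It is shown that such a channel can be stably recovered from its autocorrelation under small random noise, for $D$ within a polylogarithmic factor of $N$. Earlier guarantees of this kind stop below $\sqrt{N}$. Consequently, at a fixed signal-to-noise ratio, a packet of length $D^2$ times a polylogarithmic factor yields two candidate channels. Up to a phase and a shift, one of them has a squared error within a polylogarithmic factor of that of an estimator that knows both the data and the support. The quadratic length is then removed for channels with no Doppler spread, a known first arrival, and all paths above the noise floor. There, a zero-padded packet that exceeds the delay spread by a polylogarithmic factor suffices, so the packet length can be nearly linear in $D$.**

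## I. Introduction

A coherent receiver must know its channel, and it usually obtains this knowledge from training signals. Bajwa, Sayeed and Nowak [1] showed how much sparsity helps. For a doubly-selective channel with $D$ active coefficients out of $N$, a known random binary code of length $N_o\gtrsim D^2\log N$ gives a squared error within a factor $\log N$ of that of an ideal estimator that is told the support. Their aim was to reduce the energy and the signal dimensions spent on training. They set aside blind methods, which spend neither, because of their complexity.

This paper shows that for random sparse channels the receiver need not know the code at all. Two obstacles have to be overcome.

The first is *collisions*. With unknown white data, the natural statistic is the autocorrelation of the channel. It has of order $D^2$ terms spread over of order $N$ lags. Once $D\gg\sqrt N$, a typical lag is a sum of many terms and individual paths cannot be read from it. This is the square-root barrier of sparse Fourier phase retrieval.

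The second is *self-noise*. One pair of paths contributes a fraction of order $1/D$ of the received power to the autocorrelation, while the relative estimation error is of order $N_o^{-1/2}$. Pairs therefore become visible only when $N_o\gg D^2$.

Both obstacles disappear near an edge. The longest lags involve only the outermost paths, and the first samples of a packet involve only the earliest paths. We start at an edge and use the paths found so far as a matched filter for a region sixteen times larger. The interference at the output of this filter is governed by the density $D/N$, however many collisions there are. The regions are spaced so that every interfering term contains a random variable that the filter has not yet seen. This keeps errors from building up.

We obtain three results for the random channel of Definition 1, with $D$ ranging from polylogarithmic to $N/\mathrm{polylog}$.

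1. The channel can be recovered in polynomial time from its autocorrelation, as one of two candidates and up to a phase and a shift. Recovery is stable under small random noise (Theorem 1).
2. At a fixed signal-to-noise ratio (SNR), the packet length and the error in [1] are matched up to polylogarithmic factors without training, with the same ambiguities (Theorem 2).
3. If there is no Doppler spread, the first arrival time is known, and every path is above the noise floor, then $N_o\ge N\cdot\mathrm{polylog}$ suffices. Only a phase remains ambiguous (Theorem 3).

### A. Relationship to Previous Work

For known probes and circular shifts, Krahmer, Mendelson and Rauhut [2] reduced the quadratic length in [1] to $D$ times a polylogarithmic factor. Kannu and Schniter [3] studied joint recovery of the support and the data, using pilots and a search over supports.

Classical blind methods rely on non-Gaussian data [4] or on several output channels [5]. Ahmed, Recht and Romberg [6] proved blind deconvolution guarantees when both factors lie in known low-dimensional subspaces. Lee, Li, Junge and Bresler [7] treated factors that are both sparse in random dictionaries. In our setting there is one output, the support is unknown, and the data fill all $N_o$ dimensions.

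The closest work is that of Jaganathan, Oymak and Hassibi [8] on sparse phase retrieval. Their polynomial-time method recovers most signals of sparsity $N^{1/2-\epsilon}$ from exact data, and it is robust up to sparsity $N^{1/4-\epsilon}$. Novikov and White [9] recover supports in higher dimensions, also below the square root. Algebraic factorization can go further on exact data, but it comes with no comparable stability guarantee. We know of no earlier stable polynomial-time guarantee beyond $\sqrt N$. Our assumptions of random phases and random noise differ from those of [8].

Several ingredients are borrowed. Working inward from the longest lags goes back to Fienup [10] and to Skiena, Smith and Lemke [11], and our starting step is the intersection step of [8]. Propagation from an easy boundary is the principle of spatial coupling [12], although here nothing is designed at the transmitter. The final gradient iteration follows [13], with a spectral constraint as in [14]. Adding noise to permit reuse of the same data is familiar from [15]. The new element is the growth procedure, which carries the support from polylogarithmically many paths to nearly $N$ of them.

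*Notation:* Bold letters denote vectors and matrices, $(\cdot)^\dagger$ is the conjugate transpose, and $\mathrm{sgn}(u)=u/|u|$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. For square matrices, $\tau$ is the trace divided by the dimension, $\|\mathbf X\|_2^2=\tau(\mathbf X^\dagger\mathbf X)$, and $\|\mathbf X\|_1=\tau((\mathbf X^\dagger\mathbf X)^{1/2})$. The Frobenius norm $\|\cdot\|_F$ is not normalized. Throughout, $\lambda=\log N_o$. Constants $c$ may change from line to line and depend only on the parameter $\kappa$ below.

*Organization:* Section II gives the model. Section III learns the channel from the edge of its autocorrelation, and Section IV from the edge of the packet. Section V discusses the results. The theorems are proved in the Appendix.

## II. Multipath Wireless Channel Modeling

### A. Virtual Representation

We use the single-carrier model of [1],

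$$y_n=\sum_{\ell=0}^{L-1}\sum_{k=-K}^{K}h_{\ell,k}\,e^{j2\pi kn/N_o}x_{n-\ell}+z_n,\qquad 0\le n\le N_o+L-2, \tag{1}$$

where $x_n=0$ outside $[0,N_o)$. Put $J=2K+1$ and $N=LJ$, and assume $L,J\le N_o/8$. The symbols $x_0,\dots,x_{N_o-1}$ are unknown to the receiver. They are independent with unit variance, and are BPSK, QPSK or circular Gaussian. The noise samples are independent $\mathcal{CN}(0,\sigma_z^2)$ variables. The data, the noise and the channel are mutually independent.

Pad all signals with zeros to length $2N_o$. For $a=(\ell,k)$, define the unitary matrix $\boldsymbol\Pi_a$ by $(\boldsymbol\Pi_a\mathbf x)_n=e^{j2\pi kn/N_o}x_{n-\ell}$, with indices modulo $2N_o$. A coefficient vector and its operator share a letter, as in $\mathbf H=\sum_a h_a\boldsymbol\Pi_a$. Thus $\mathbf y=\mathbf H\mathbf x+\mathbf z$ and $\|\mathbf H\|_2=\|\mathbf h\|$.

Let $\mathcal Q=\{(\ell,k):0\le\ell<L,\ |k|<J\}$. For $a,b,d,f\in\mathcal Q$, the trace $\tau(\boldsymbol\Pi_a^\dagger\boldsymbol\Pi_f\boldsymbol\Pi_d^\dagger\boldsymbol\Pi_b)$ has modulus one if $f-d=a-b$, and vanishes otherwise.

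### B. Sparse Channels

*Definition 1 (Random $D$-Sparse Channel):* Each of the $N$ grid points is active independently with probability $p=D/N$, where

$$\lambda^{40}\le D\le N/\lambda^{40}. \tag{2}$$

An active coefficient equals $\beta_ae^{j\phi_a}$, and the others are zero. The phases are independent and uniform. The magnitudes $\beta_a\in[1,\kappa]$ are arbitrary fixed numbers.

We denote the active set by $\mathcal S$ and the nominal SNR by $\rho=D/\sigma_z^2$. The receiver knows $N_o,L,K,D$ and $\sigma_z$.

## III. Blind Learning from the Edge of the Autocorrelation

### A. Sensing Phase

The autocorrelation of the channel is the matrix

$$G_{a,b}=\tau(\boldsymbol\Pi_a^\dagger\mathbf H\mathbf H^\dagger\boldsymbol\Pi_b),\qquad a,b\in\mathcal Q. \tag{3}$$

Up to unimodular factors, $G_{a,b}$ is the sum of $h_f\overline{h_d}$ over all pairs with $f-d=a-b$. The pair $(f,d)=(a,b)$ contributes exactly $h_a\overline{h_b}$.

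Multiplying $\mathbf H$ on the right by a phase or a shift does not change $\mathbf G$. We therefore measure error by

$$\mathrm{dist}(\widehat{\mathbf h},\mathbf h)=\min_{|\gamma|=1,\ a}\|\widehat{\mathbf H}-\gamma\mathbf H\boldsymbol\Pi_a^\dagger\|_2 .$$

When $K=0$, conjugate reversal of $\mathbf h$ also preserves $\mathbf G$. This is why we allow two candidates.

*Definition 2 (Noisy Autocorrelation):* A Hermitian matrix $\widehat{\mathbf G}=\mathbf G+\mathbf Z$ is $\sigma$-noisy if, for every fixed $\mathbf v\in\mathbb C^{\mathcal Q}$, $a\in\mathcal Q$ and $s>0$,

$$\Pr\big(|(\mathbf Z\mathbf v)_a|>s\sigma\|\mathbf v\|\ \big|\ \mathbf h\big)\le2e^{-s}.$$

The receiver forms

$$\widehat G_{a,b}=N_o^{-1}\,\mathrm{tr}\big(\boldsymbol\Pi_a^\dagger(\mathbf y\mathbf y^\dagger-\mathbb E[\mathbf z\mathbf z^\dagger])\boldsymbol\Pi_b\big). \tag{4}$$

*Lemma 1:* The matrix (4) is $\sigma$-noisy with $\sigma=c(\|\mathbf H\|^2+\sigma_z^2)/\sqrt{N_o}$.

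*Proof:* The covariance $\mathbb E[\mathbf x\mathbf x^\dagger]$ is the projection onto $N_o$ consecutive samples. The Doppler exponentials are orthogonal on these samples, so $\mathbb E[\widehat{\mathbf G}\mid\mathbf h]=\mathbf G$. Hence $(\mathbf Z\mathbf v)_a$ is the centered version of $N_o^{-1}\mathbf y^\dagger\mathbf V\boldsymbol\Pi_a^\dagger\mathbf y$. As a quadratic form in the data and the normalized noise, it has Frobenius norm at most $(\|\mathbf H\|^2+\sigma_z^2)\|\mathbf v\|\sqrt{2/N_o}$. The Hanson–Wright inequality, stated as (T1) in the Appendix, completes the proof. ■

### B. Estimation Phase

Define the *height* of a point by $\iota(\ell,k)=2J\ell+k$. Height is additive and is one-to-one on $\mathcal Q$. Let $m_0=\lceil\lambda^8/p\rceil$.

Given scores $t_a$ and a set $\mathcal R$, the *reference* built on $\mathcal R$ is the vector

$$v_a=\mathrm{sgn}(t_a+\zeta_a)/|\mathcal R|\quad(a\in\mathcal R),\qquad v_a=0\quad(a\notin\mathcal R), \tag{5}$$

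where the $\zeta_a$ are newly drawn independent $\mathcal{CN}(0,\lambda^{-2})$ variables. The estimator has three steps.

**Step 1 (Seed).** Let $e$ be the highest $a\in\mathcal Q$ with $|\widehat G_{a,0}|>1/2$. The *left depth* of a point $a$ is $\iota(a)$, and its *right depth* is $\iota(e-a)$. Put

$$\Sigma=\{e-a:\ |\widehat G_{a,0}|>1/2,\ \iota(e-a)<5m_0\},$$
$$\Sigma[s]=\{u\in\Sigma:\ u+s\in\Sigma,\ \iota(u)<4m_0\}.$$

Let $s_1$ be the lowest nonzero point of $\Sigma$, and $s_2$ the lowest nonzero point of $\Sigma[s_1]$. Make one run for each of the two orderings $(\mathcal A,\mathcal B)$ of the pair $\Sigma[s_1],\Sigma[s_2]$. In each run, declare $\mathcal A\cup(e-\mathcal B)$ active.

Build a left reference from the scores $\widehat G_{a,e}$, on the declared points with left depth in $[1,m_0/2)$. Build a right reference in the same way from the scores $\widehat G_{a,0}$.

**Step 2 (Growth).** For $m=m_0,16m_0,16^2m_0,\dots$, as long as $4m\le\iota(e)/2$, do the following.

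- Compute $\mathbf t=\widehat{\mathbf G}\mathbf v$, where $\mathbf v$ is the current right reference.
- Among the points whose left depth lies in $[4m,64m)$ and is at most $\iota(e)/2$, declare active those with $|t_a|>1/2$.
- If another stage follows, build its left reference from $\mathbf t$, on the declared points with left depth in $[4m,13m)$.

Simultaneously do the same with left and right exchanged.

**Step 3 (Gains).** Restrict $\widehat{\mathbf G}$ and all vectors to the declared set. Let $\mathcal P(\mathbf X)$ be the vector with entries $\tau(\boldsymbol\Pi_a^\dagger\mathbf X)$ on that set. Let $\mathrm{proj}$ be the Euclidean projection onto the convex set $\{\mathbf u:\|\mathbf U\|\le\lambda\sqrt D\}$. With $\mu$ the largest eigenvalue of $\widehat{\mathbf G}$ and $\mathbf w$ a corresponding unit eigenvector, start from $\mathbf u=\mathrm{proj}(\sqrt{\mu/2}\,\mathbf w)$ and repeat

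$$\mathbf u\leftarrow\mathrm{proj}\Big(\mathbf u-\frac1{2\mu}\big(\mathcal P(\mathbf U\mathbf U^\dagger\mathbf U)-\widehat{\mathbf G}\mathbf u\big)\Big). \tag{6}$$

A run in which some instruction is undefined returns zero. Every step takes polynomial time. The projection is a semidefinite program, and solving it to a small accuracy $\epsilon$ adds $O(\epsilon)$ to the errors below.

*Theorem 1:* Let $\mathbf h$ be as in Definition 1, and let $\widehat{\mathbf G}$ be $\sigma$-noisy with $\sigma\le\lambda^{-11}$. With probability at least $1-c/\lambda$, one of the two runs finds $\mathcal S$ exactly up to a shift, and after $I$ iterations of (6) its output obeys

$$\mathrm{dist}(\widehat{\mathbf h},\mathbf h)\le c\lambda\sigma+0.8^I\sqrt D. \tag{7}$$

Take $K=0$ and $N_o=8L$. Then $\mathbf G$ is the ordinary aperiodic autocorrelation, which is equivalent to the magnitude of the Fourier transform of $\mathbf h$. Theorem 1 thus solves Fourier phase retrieval for these random signals at sparsity up to $N/\mathrm{polylog}$. Exact data give arbitrary accuracy, and independent Gaussian errors of inverse polylogarithmic size on the lags are tolerated.

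*Theorem 2:* Let $\mathbf h$ be as in Definition 1, and suppose that $N_o\ge\lambda^{40}(1+1/\rho)^2D^2$. Apply the estimator to (4) with $I=\lceil5\lambda\rceil$. With probability at least $1-c/\lambda$, one of its two outputs obeys

$$\frac{\mathrm{dist}(\widehat{\mathbf h},\mathbf h)^2}{\|\mathbf h\|^2}\le c\lambda^4\Big(1+\frac1\rho\Big)^2\frac D{N_o}. \tag{8}$$

The ideal estimator of [1] knows both $\mathbf x$ and $\mathcal S$, and its relative mean squared error is at least of order $D/(\rho N_o)$. At any fixed SNR, (8) is within a factor $O(\lambda^4)$ of this benchmark.

## IV. Blind Learning from the Edge of the Packet

### A. Sensing Phase

The time shifts in (1) are linear rather than circular, a distinction noted in [1]. This section exploits it. Let $K=0$, so that $N=L$ and $\mathbf y=\mathbf h*\mathbf x+\mathbf z$. Measure time from the first arrival, so that the point $0$ is active. The other points follow Definition 1.

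The first $m$ output samples involve only about $pm$ paths. At every scale, therefore, there are about $1/p$ samples per path.

### B. Estimation Phase

**Step 1′ (Seed).** Put $m_*=\lfloor1/(p\lambda)\rfloor$ and compute

$$t_a=\frac1{m_*}\sum_{n=0}^{m_*-1}y_{n+a}\overline{y_n},\qquad 1\le a<4m_0 .$$

Declare active the point $0$ and the points with $|t_a|>1/2$. Build a reference (5) on the declared points in $[1,m_0/2)$.

**Step 2′ (Growth).** For $m=m_0,16m_0,\dots$, as long as $4m<L$, use the current reference $\mathbf v$ to compute

$$\widehat x_n=\sum_b\overline{v_b}\,y_{n+b},\qquad t_a=\frac1m\sum_{n=2m}^{3m-1}y_{n+a}\overline{\widehat x_n}. \tag{9}$$

Declare active the points $a\in[4m,64m)$ with $a<L$ and $|t_a|>1/2$. If another stage follows, build its reference on the declared points in $[4m,13m)$.

Finish with Step 3, applied to (4) with $I=\lceil5\lambda\rceil$. In effect, (9) makes a rough estimate of a block of data and uses it as the training sequence for the next block of paths.

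*Theorem 3:* In the setting of this section, suppose that $\sigma_z\le1$ and $N_o\ge\lambda^{40}L$. With probability at least $1-c/\lambda$, the declared set equals $\mathcal S$ and

$$\min_{|\gamma|=1}\frac{\|\widehat{\mathbf h}-\gamma\mathbf h\|^2}{\|\mathbf h\|^2}\le c\lambda^4\frac D{N_o}. \tag{10}$$

At the largest sparsity allowed by (2), the required packet length is $D\lambda^{80}$. Even a receiver that knows the data and the support needs of order $D$ observations.

## V. Discussion

For random sparse channels, Theorems 2 and 3 show that unknown data can take the place of a training sequence at polynomial computational cost. They apply to Gaussian symbols, which have no higher-order statistics to exploit.

The results have several limitations. The powers of $\lambda$ are large and have not been optimized, so the theorems describe scaling and do not certify practical packet sizes. The paths lie on the grid and have magnitudes bounded below, which excludes Rayleigh gains. The bounds (8) and (10) do not vanish as the SNR grows, whereas the error of a trained estimator does.

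Finally, Theorem 3 removes the quadratic packet length only without Doppler spread and with every path above the noise floor. We do not know whether a polynomial-time method can remove it at a fixed SNR.

## Appendix

We may assume that $N_o$ is large. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N_o^{-10})$. We take unions of $O(N_o^4)$ such events without comment. All $o(1)$ terms tend to zero uniformly as $N_o\to\infty$.

### A. Probabilistic Tools

We use four standard facts.

**(T1)** Let the $\xi_i$ be independent and centered, and either bounded by a constant or standard Gaussian. Then $|\sum_ig_i\xi_i|\le c\sqrt\lambda\|\mathbf g\|$ w.o.p. Also, $\boldsymbol\xi^\dagger\mathbf M\boldsymbol\xi$ deviates from its mean by more than $cs\|\mathbf M\|_F$ with probability at most $2e^{-s}$ [16].

**(T2)** For coefficients as in Definition 1 and fixed $\mathbf g$, Bernstein's inequality gives, w.o.p.,

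$$\Big|\sum_ag_ah_a\Big|\le c\big(\sqrt{p\lambda}\,\|\mathbf g\|+\lambda\|\mathbf g\|_\infty\big).$$

**(T3)** For independent uniform phases $\xi_i$ and fixed matrices of dimension polynomial in $N_o$,

$$\Big\|\sum_i\xi_i\mathbf M_i\Big\|^2\le c\lambda\max\Big\{\Big\|\sum_i\mathbf M_i\mathbf M_i^\dagger\Big\|,\Big\|\sum_i\mathbf M_i^\dagger\mathbf M_i\Big\|\Big\}$$

w.o.p. and in expectation [17].

**(T4)** Consider a matrix-valued quadratic form in independent variables and their conjugates, with no diagonal terms. Its expected norm is at most a constant times that of the form in which the second factor is replaced by an independent copy [18, Th. 3.1.1].

Fix a set $\mathcal W$ of at most $cm$ grid points, and suppose that $q=pm\ge\lambda^8$. By Chernoff's bound and (T3), w.o.p.,

$$|\mathcal S\cap\mathcal W|\le cq,\qquad\|\mathbf H_{\mathcal W}\|\le c\sqrt{q\lambda}, \tag{11}$$

where $\mathbf H_{\mathcal W}$ keeps only the coefficients in $\mathcal W$. If $|\mathcal W|\ge m/6$, then also $|\mathcal S\cap\mathcal W|\ge q/12$ w.o.p.

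Moreover, w.o.p., every point has at most

$$\nu=c(pq+\lambda) \tag{12}$$

representations as a sum of two points of $\mathcal S\cap\mathcal W$, and every nonzero point has at most $\nu$ representations as a difference. Indeed, the unordered pairs with a given sum are disjoint, and the pairs with a given difference split into two families of disjoint pairs. Chernoff's bound applies to each family.

These bounds remain valid if one or two points are forced to be active. Taking $m=N$ gives them for the whole channel, with $q=D$.

The next lemma drives both growth procedures. We call the points of $\mathcal O$ *old* and all other points *fresh*.

*Lemma 2:* Let $\mathcal O\subset\mathcal W$ and $a\notin\mathcal O$ be fixed, with $\mathcal W$ as above. Suppose that $\mathcal O$ contains any points forced to be active, and that $a\in\mathcal W$ if $a$ can be active. Let $\mathbf v$ satisfy the following conditions.

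1. It is supported on $\mathcal S\cap\mathcal O$, with $\sum_b|v_b|\le1$ and $\|\mathbf v\|_\infty\le c/q$.
2. The fresh coefficients are independent of the pair formed by $\mathbf v$ and the old coefficients.
3. There are no $d,f\in\mathcal O$ and $b\in\mathrm{supp}\,\mathbf v$ with $f-d=a-b$.

Then, for fixed weights $w_f\in[0,1]$ that equal one on $\mathcal O\cup\{a\}$, w.o.p.,

$$\sum_{f,d\in\mathcal W}w_fh_f\overline{h_d}\;\tau(\boldsymbol\Pi_a^\dagger\boldsymbol\Pi_f\boldsymbol\Pi_d^\dagger\mathbf V)=h_a\,\mathbf h^\dagger\mathbf v+o(1). \tag{13}$$

*Proof:* Note that $\|\mathbf v\|^2\le c/q$. The terms with $f=a$ sum to $h_a\mathbf h^\dagger\mathbf v$. By condition 3, the other terms are of three kinds.

*Fresh $f\ne a$ and old $d$.* These terms sum to $\sum_fg_fh_f$, where $g_f=w_f\tau(\boldsymbol\Pi_a^\dagger\boldsymbol\Pi_f\mathbf H_{\mathcal O}^\dagger\mathbf V)$. Bessel's inequality and (11) give $\|\mathbf g\|\le\|\mathbf H_{\mathcal O}\|\|\mathbf v\|\le c\sqrt\lambda$. Each $g_f$ is a sum over active pairs with $d-b=f-a\ne0$, so $\|\mathbf g\|_\infty\le c\nu/q$. By condition 2 we may apply (T2) conditionally. The sum is at most $c\lambda(\sqrt p+\nu/q)$ in modulus.

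*Old $f$ and fresh $d$.* The coefficient of $\overline{h_d}$ is $\tau(\boldsymbol\Pi_a^\dagger\mathbf H_{\mathcal O}\boldsymbol\Pi_d^\dagger\mathbf V)$. The same bounds hold, now counting pairs with $b+f=a+d$.

*Both fresh.* Here $f\ne d$, because $a\ne b$. Condition also on $\mathcal S$. The sum is a centered quadratic form in the fresh phases, with Frobenius norm at most $c\sqrt\nu\|\mathbf v\|$. By (T1) it is at most $c\lambda\sqrt{\nu/q}$.

The total error is at most $c\lambda\sqrt{p+\lambda/q}=o(1)$. ■

Call a reference *good at scale $m$* if it satisfies condition 1 and $|\mathbf h^\dagger\mathbf v|\ge3/4$. We will repeatedly use the following observation.

**(O)** Suppose that $t_a=\gamma h_a+o(1)$ throughout a tested region, with $|\gamma|\ge3/4$. Then thresholding at $1/2$ finds exactly the active points. Since all $\zeta_a$ are $o(1)$ w.o.p., a reference built on active points of the region has phases within $o(1)$ of those of $\gamma\mathbf h$. It therefore satisfies $|\mathbf h^\dagger\mathbf v|\ge1-o(1)$.

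### B. Analysis of Step 3

In this subsection, all vectors, the map $\mathcal P$, and the matrices $\mathbf G$ and $\mathbf Z$ are restricted to the true set $\mathcal S$.

*Lemma 3:* With probability at least $1-c/\lambda$ over $\mathbf h$, the following holds for every Hermitian $\mathbf Z$ with $\|\mathbf Z\|\le\lambda^{-9}D$. After $I$ iterations of (6),

$$\min_{|\gamma|=1}\|\mathbf u-\gamma\mathbf h\|\le0.8^I\sqrt D+2\|\mathbf Z\mathbf h\|/\|\mathbf h\|^2 .$$

*Proof:* We first establish two properties of the channel.

*Collisions are small in operator norm.* Suppose that two of $\mathbf u_1,\mathbf u_2,\mathbf u_3$ equal $\mathbf h$, and the remaining one is an arbitrary vector $\mathbf e$. We claim that

$$\big\|\mathcal P(\mathbf U_1\mathbf U_2^\dagger\mathbf U_3)-\mathbf u_1(\mathbf u_2^\dagger\mathbf u_3)-\mathbf u_3(\mathbf u_2^\dagger\mathbf u_1)\big\|\le\lambda^{-9}D\|\mathbf e\|. \tag{14}$$

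Entry $a$ of the first vector is a sum of terms $u_{1,f}\overline{u_{2,d}}u_{3,b}$, with unimodular factors, over $a+d=b+f$. The terms with $d=b$ or $d=f$ give the two subtracted vectors. Their overlap has norm at most $\kappa^2\|\mathbf e\|$.

Condition on a support satisfying (11) and (12). The remaining terms define a matrix acting on $\mathbf e$ or $\overline{\mathbf e}$. This matrix is a quadratic form in the phases, with matrix coefficients $\mathbf M_{i,i'}$. Here $i,i'$ are the two indices that carry $\mathbf h$, labeled so that $i$ is $b$ or $f$. Each $\mathbf M_{i,i'}$ has bounded entries, with at most one nonzero entry in each row and column.

Fix $i$ and either a row or a column. The other two indices then have a prescribed sum or a prescribed nonzero difference. So at most $\nu$ values of $i'$ contribute.

Decouple the terms with $i\ne i'$ by (T4). By (T3), every sum over $i'$ has norm at most $c\sqrt{\nu\lambda}$ w.o.p. The exceptional event contributes negligibly to the expectation, since the whole matrix has norm at most $cD^2$. A second use of (T3), over $i$, bounds the expected norm by $c\lambda\sqrt{D\nu}$.

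The terms with $i=i'$ occur only when $b=f$. They form a series in the squared phases, of expected norm at most $c\sqrt{D\lambda}$. By (2), the total is at most $c\lambda^{-18}D$. Markov's inequality proves (14) with the required probability.

*An uncertainty principle.* We claim that, for all matrices $\mathbf X$,

$$\|\mathcal P(\mathbf X)\|\le\lambda^{-5/2}\|\mathbf X\|_2+2\lambda^6\|\mathbf X\|_1 . \tag{15}$$

Let $\mathcal U=\{\mathbf X:\|\mathbf X\|_2\le1,\ \|\mathbf X\|_1\le\eta\|\mathbf X\|_2\}$ and $Q=\sup_{\mathcal U}\|\mathcal P(\mathbf X)\|^2$. Liu [19, Lem. 3.1] proves the following for any fixed family of at most $(2N_o)^2$ unitary matrices of dimension $2N_o$, and independent random signs $\varepsilon_a$:

$$\mathbb E_\varepsilon\sup_{\mathcal U}\Big|\sum_a\varepsilon_a|\tau(\boldsymbol\Pi_a^\dagger\mathbf X)|^2\Big|\le c\eta\lambda^3\sup_{\mathcal U}\Big(\sum_a|\tau(\boldsymbol\Pi_a^\dagger\mathbf X)|^2\Big)^{1/2}.$$

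Symmetrizing over the activity indicators and using Bessel's inequality gives $\mathbb EQ\le p+c\eta\lambda^3\sqrt{\mathbb EQ}$. Take $\eta=\lambda^{-6}$. Then $\mathbb EQ\le c\lambda^{-6}$, so $Q\le\lambda^{-5}$ with probability at least $1-c/\lambda$.

This proves (15) when $\|\mathbf X\|_1\le\eta\|\mathbf X\|_2$. Otherwise $\|\mathcal P(\mathbf X)\|\le\|\mathbf X\|_2\le\lambda^6\|\mathbf X\|_1$. The forced point of Section IV adds at most $\|\mathbf X\|_1$.

*Initialization.* We have $\|\mathbf h\|^2\asymp D$. By (11), every phase rotation of $\mathbf h$ lies in the constraint set, so projection does not increase the distance to it. Since $\mathbf G\mathbf e=\mathcal P(\mathbf H\mathbf H^\dagger\mathbf E)$, inequality (14) gives

$$\big\|\widehat{\mathbf G}-\|\mathbf h\|^2\mathbf I-\mathbf h\mathbf h^\dagger\big\|\le2\lambda^{-9}D .$$

The comparison matrix has a spectral gap of $\|\mathbf h\|^2$. Hence $\mu=(2+o(1))\|\mathbf h\|^2$, and the initial error is at most $c\lambda^{-9}\sqrt D$.

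*Contraction.* Suppose that the current error is at most $\lambda^{-8}\sqrt D$. Rotate $\mathbf h$ to be nearest to $\mathbf u$, and write $\mathbf e=\mathbf u-\mathbf h$. Then $\mathbf h^\dagger\mathbf e$ is real. Expanding gives

$$\mathcal P(\mathbf U\mathbf U^\dagger\mathbf U)-\mathbf G\mathbf u=\mathcal P(\mathbf E\mathbf H^\dagger\mathbf H+\mathbf H\mathbf E^\dagger\mathbf H)+\mathcal P(\mathbf X),$$

where $\mathbf X=\mathbf E\mathbf H^\dagger\mathbf E+\mathbf H\mathbf E^\dagger\mathbf E+\mathbf E\mathbf E^\dagger\mathbf U$. By (14), the first term on the right is $(\|\mathbf h\|^2\mathbf I+3\mathbf h\mathbf h^\dagger)\mathbf e$, up to an error $o(1)D\|\mathbf e\|$.

The operator norms of $\mathbf H,\mathbf U,\mathbf E$ are at most $2\lambda\sqrt D$. Hölder's inequality therefore gives $\|\mathbf X\|_2\le c\lambda^2D\|\mathbf e\|$ and $\|\mathbf X\|_1\le c\lambda\sqrt D\|\mathbf e\|^2$. By (15), $\|\mathcal P(\mathbf X)\|=o(1)D\|\mathbf e\|$. The same bound holds for $\|\mathbf Z\mathbf e\|$.

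Finally, the matrix $\mathbf I-(\|\mathbf h\|^2\mathbf I+3\mathbf h\mathbf h^\dagger)/(2\mu)$ has norm $3/4+o(1)$. The next error is thus at most

$$0.8\|\mathbf e\|+0.3\|\mathbf Z\mathbf h\|/\|\mathbf h\|^2 .$$

This is again at most $\lambda^{-8}\sqrt D$, and induction completes the proof. ■

### C. Proof of Theorem 1

*Coordinates.* For $x$ up to the total height range, the number of grid points within height $x$ of either extreme corner lies between $x/2$ and $x+1$. Consequently, w.o.p., the lowest and highest active points are within $m_0/20$ of their corners.

Condition on these two points. The points between them remain independent. Multiply $\mathbf H$ on the right by a shift that moves the lowest active point to $0$. This preserves $\mathbf G$ and the law of the phases, and it places $\mathcal S$ in $\mathcal Q$. Let $e$ be the highest active point. By (2), $\iota(e)\ge20m_0$.

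On either side, the depths $[1,m_0/2)$ contain at least $m_0/6$ grid points, and each range $[4m,13m)$ used for a reference contains at least $m$. So, w.o.p., each reference built on the true active points of its range has of order $pm$ nonzero entries.

*Seed.* Let $\mathcal A_*$ be the set of active points of left depth less than $5m_0$. Let $\mathcal B_*$ be the set of points $e-b$, with $b$ active and of right depth less than $5m_0$. Both sets contain $0$.

Regard the nonzero elements of the two sets as distinct symbols. Consider a nontrivial integer relation among them whose coefficients have absolute sum at most five. It involves $r\in\{2,\dots,5\}$ symbols, and any $r-1$ of them determine the last. The probability that such a relation holds is therefore at most

$$c\sum_{r=2}^5m_0^{r-1}p^r\le cp\lambda^{32}\le c\lambda^{-8}.$$

Suppose that none holds. Then all sums in $\mathcal A_*+\mathcal B_*$ are distinct. Every entry of $\mathbf G$ whose lag is within height $5m_0$ of $\pm e$ is zero or a single product of modulus at least one. All entries of $\mathbf Z$ are $o(1)$ w.o.p. So Step 1 finds $e$, and $\Sigma$ is the part of $\mathcal A_*+\mathcal B_*$ below height $5m_0$.

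The point $s_1$ belongs to one of the two sets, say $\mathcal A_*$. Consider an equation $\alpha+\beta+s_1=\alpha'+\beta'$ with $\alpha,\alpha'\in\mathcal A_*$ and $\beta,\beta'\in\mathcal B_*$. It must be an identity in the symbols, which forces $\alpha=0$. As $\iota(s_1)<m_0$, the set $\Sigma[s_1]$ is exactly the part of $\mathcal B_*$ below height $4m_0$. Likewise, $\Sigma[s_2]$ is the corresponding part of $\mathcal A_*$. One of the two runs therefore has the correct seed.

*Growth without noise in the references.* Call a run *guided* if it builds each reference on the true active points of the prescribed range. First consider the guided run that builds its references from $\mathbf G$ instead of $\widehat{\mathbf G}$.

At scale $m$, let $\mathcal O$ consist of the grid points with left or right depth in $[0,m)$. We show by induction that both references are good, and that they depend only on the coefficients in $\mathcal O$ and on the variables $\zeta$.

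For $m=m_0$, the scores involve only points of $\mathcal O$. On the event just described they equal $h_a\overline{h_e}$ or $h_a\overline{h_0}$, so (O) applies.

Now let $a$ be tested from the left at scale $m$, and let $b$ lie in the support of the right reference. Any pair contributing to $G_{a,b}$ satisfies

$$\iota(f)+\iota(e-d)=\iota(a)+\iota(e-b). \tag{16}$$

Both terms on the left are nonnegative. The right side is less than $65m$, so only a set $\mathcal W$ of at most $cm$ grid points is involved. The right side also lies in $[4m,\iota(e)/2+m)$. If $f$ and $d$ were both old, the left side would be less than $2m$ or greater than $\iota(e)-m$. Both are impossible, so condition 3 of Lemma 2 holds.

The lemma gives $(\mathbf G\mathbf v)_a=h_a\mathbf h^\dagger\mathbf v+o(1)$. By (O), the next reference is good. It uses only points with $\iota(a)<13m$, so by (16) it depends only on depths below $14m$. These points are old at scale $16m$. The other side is symmetric, which completes the induction.

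Given $\mathbf h$, these references are independent of $\mathbf Z$. Definition 2 then gives $(\mathbf Z\mathbf v)_a=o(1)$ w.o.p. Hence all the tests $|(\widehat{\mathbf G}\mathbf v)_a|>1/2$ are correct along this run.

*Growth with noise in the references.* Compare this run with the guided run that builds its references from $\widehat{\mathbf G}$. Fix $\mathbf h$, $\mathbf Z$ and the previous references. In the two runs, the next reference is the same function of a Gaussian vector with covariance $\lambda^{-2}\mathbf I$. The two means differ by the restriction of $\mathbf Z\mathbf v$ to $\mathcal R$. By Pinsker's inequality, the total variation distance between the two transitions is at most $\lambda\|(\mathbf Z\mathbf v)_{\mathcal R}\|$.

Couple the runs one transition at a time. The probability that they ever differ is at most the sum of the expectations of these bounds under the first run. Under that run, given $\mathbf h$,

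$$\mathbb E\|(\mathbf Z\mathbf v)_{\mathcal R}\|\le c\sigma\sqrt{|\mathcal R|}\,\|\mathbf v\| .$$

At the seed, $\mathbf v$ is a coordinate vector and this is at most $c\sigma\lambda^4$. At each of the $O(\lambda)$ later stages it is at most $c\sigma$. The runs thus differ with probability at most $c\sigma\lambda^5\le c\lambda^{-6}$.

It follows that all tests are also correct along the second guided run, except with probability $O(1/\lambda)$. On that event, the actual run with the correct seed coincides with it. The seed and the tested ranges cover all depths up to $\iota(e)/2$ from each side, so the declared set equals $\mathcal S$.

*Gains.* On $\mathcal S$, Definition 2 gives, w.o.p.,

$$\|\mathbf Z\|\le cD\lambda\sigma\le\lambda^{-9}D,\qquad\|\mathbf Z\mathbf h\|\le c\lambda\sigma\sqrt D\,\|\mathbf h\|. \tag{17}$$

Step 3 commutes with right multiplication by a shift, so Lemma 3 applies and yields (7). ■

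### D. Proof of Theorem 2

By (11), $\|\mathbf H\|^2\le cD\lambda$ w.o.p. On this event, Lemma 1 applies with

$$\sigma=c\lambda(1+1/\rho)D/\sqrt{N_o}\le c\lambda^{-19}.$$

Off the event, replace $\mathbf Z$ by zero for the purpose of the analysis. Theorem 1 now applies. The last term in (7) is negligible for $I=\lceil5\lambda\rceil$. Squaring and dividing by $\|\mathbf h\|^2\asymp D$ gives (8). ■

### E. Proof of Theorem 3

We again analyze the guided run, which coincides with the actual run as long as all tests are correct.

*Seed.* With probability at least $1-1/\lambda$, no point of $[1,m_*)$ is active. Then $y_n=h_0x_n+z_n$ for $n<m_*$, so $\mathbb E[t_a\mid\mathbf h]=h_a\overline{h_0}$. Only delays below $5m_0$ enter these scores. By (11) and (T1), their deviations are at most $c\lambda^{10}/\sqrt{m_*}=o(1)$ w.o.p.

By (O), the seed is correct and the first reference is good. It depends only on the variables $\zeta$ and on the $h_i,x_i,z_i$ with $i<m_0$.

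*Growth.* Suppose that $\mathbf v$ is good at scale $m$, with $\mathcal O=[0,m)$. Suppose also that it depends only on the variables $\zeta$ and on the $h_i,x_i,z_i$ with $i<m$. Fix a tested point $a\in[4m,64m)$ and put $q=pm$. Only delays in $\mathcal W=[0,67m)$ enter (9), so we truncate $\mathbf h$ to this set.

Let $\mathbf P$ be the projection onto the samples $[2m,3m)$. Then

$$t_a=m^{-1}\mathbf y^\dagger\mathbf X\mathbf y,\qquad\mathbf X=\mathbf V\mathbf P\boldsymbol\Pi_a^\dagger,\qquad\|\mathbf X\|_F=\sqrt m\,\|\mathbf v\|\le c\sqrt{m/q}.$$

Split the data as $\mathbf x=\mathbf x'+\mathbf x''$, where $\mathbf x'$ holds the first $m$ symbols. Put $\mathbf y'=\mathbf h*\mathbf x'$ and $\mathbf y''=\mathbf h*\mathbf x''+\mathbf z$. The score involves only output samples from time $2m$ onward. The data and noise that enter it through $\mathbf y''$ are therefore independent of $(\mathbf h,\mathbf x',\mathbf v)$.

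Write $\|\mathbf u\|_\wedge$ for the supremum of the modulus of the Fourier series of $\mathbf u$. Apply (T1), conditionally on $\mathcal S$, on a sufficiently fine grid of $O(m)$ frequencies. This gives, w.o.p.,

$$\|\mathbf h\|_\wedge\le c\sqrt{q\lambda},\qquad\|\mathbf x'\|_\wedge\le c\sqrt{m\lambda},\qquad\|\mathbf y'\|_\wedge\le c\lambda\sqrt{qm}.$$

Restricting a sequence to an interval of length $m$ increases $\|\cdot\|_\wedge$ by at most the $L^1$ norm of a Dirichlet kernel, which is $O(\lambda)$. Hence

$$\|\mathbf X\mathbf u\|\le c\lambda q^{-1/2}\|\mathbf u\|_\wedge,\qquad\|\mathbf X^\dagger\mathbf u\|\le cq^{-1/2}\|\mathbf u\|_\wedge. \tag{18}$$

We now bound the parts of $t_a$.

*The part $m^{-1}\mathbf y''^\dagger\mathbf X\mathbf y''$.* Its conditional mean is the left side of (13), with

$$w_f=m^{-1}\big|\{n\in[2m,3m):\ n+a-f\ge m\}\big|.$$

The noise contributes nothing to this mean because $a\notin\mathrm{supp}\,\mathbf v$. We have $w_f=1$ for $f\le a$, and condition 3 holds because $a\ge4m$. By Lemma 2, the mean is $h_a\mathbf h^\dagger\mathbf v+o(1)$. By (T1), the deviation from it is at most

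$$c\lambda\cdot q\lambda\cdot\|\mathbf X\|_F/m\le c\lambda^2\sqrt p=o(1).$$

*The two mixed parts.* These are linear in the data and noise of $\mathbf y''$, or in their conjugates. By (18), both $\|\mathbf X\mathbf y'\|$ and $\|\mathbf X^\dagger\mathbf y'\|$ are at most $c\lambda^2\sqrt m$. By (T1), each part is at most

$$c\sqrt\lambda\cdot\sqrt{q\lambda}\cdot\lambda^2\sqrt m/m=c\lambda^3\sqrt p=o(1).$$

*The part $m^{-1}\mathbf y'^\dagger\mathbf X\mathbf y'$.* This equals $\sum_fg_fh_f$, where

$$g_f=\sum_d\overline{h_d}M_{f,d},\qquad M_{f,d}=m^{-1}(\boldsymbol\Pi_d\mathbf x')^\dagger\mathbf X\boldsymbol\Pi_f\mathbf x'.$$

The entry $M_{f,d}$ vanishes unless $m<d<4m$ and $f>5m$. These are two disjoint groups of fresh coefficients, both independent of the matrix $\mathbf M$.

By (18), each row of $\mathbf M$ has norm at most $m^{-1}\|\mathbf x'\|_\wedge\|\mathbf X\boldsymbol\Pi_f\mathbf x'\|\le c\lambda^2q^{-1/2}$. So (T1) gives $\|\mathbf g\|_\infty\le c\lambda^{5/2}q^{-1/2}$. Also,

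$$\|\mathbf g\|\le m^{-1}\|\mathbf x'\|_\wedge\|\mathbf X^\dagger\mathbf y'\|\le c\lambda^{3/2}.$$

Applying (T2) to the second group bounds this part by $c(\lambda^2\sqrt p+\lambda^{7/2}q^{-1/2})$. This is $o(1)$, since $q\ge\lambda^8$.

Altogether, $t_a=h_a\mathbf h^\dagger\mathbf v+o(1)$ w.o.p. By (O), the tests are correct and the next reference is good. That reference uses only $a<13m$, and hence only output samples before time $16m$. The induction therefore continues, and the declared set equals $\mathcal S$.

*Gains.* Lemma 1 applies w.o.p. with $\sigma=c\lambda D/\sqrt{N_o}$. For $K=0$, the matrix $\mathbf Z$ is Hermitian Toeplitz of size $L$. Its norm is at most twice the supremum of the Fourier series of its last row, plus $|Z_{0,0}|$. Apply Definition 2 to Fourier vectors on a sufficiently fine grid of $O(L)$ frequencies. This gives, w.o.p.,

$$\|\mathbf Z\|\le c\lambda\sigma\sqrt L\le c\lambda^{-18}D .$$

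The second bound in (17) holds as before. Lemma 3 now gives an error of at most $c\lambda\sigma$, which is (10). ■
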